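\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled]{algorithm2e}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\mb}{\bar m}

\title{On the Limits of Master-Only Distributed Approximate Newton Methods:
Local Similarity, Burn-in and the Value of Averaging}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Yuan and Li sharpened the analysis of the DANE algorithm by letting one master machine solve all local subproblems. For non-quadratic objectives they assume that the master's Hessian is close to the global Hessian everywhere. We study what survives when the Hessians are close only at the minimizer. We first prove a lower bound for all randomized methods that know the master's function completely and receive values and gradients from the other machines. For quasi-self-concordant objectives on $m$ machines, such methods can need $\tilde\Omega(\sqrt m)$ rounds to reduce the initial distance $R$ by a constant factor, even if all Hessians coincide on a ball of radius $\Omega(R)$ around the minimizer. We then give a method that averages the approximate Newton steps of $r$ machines. For moderate $R$ the two bounds match at $\tilde\Theta(\sqrt{m/r})$, so full averaging needs only polylogarithmically many rounds. For $\mu$-strongly convex objectives with $\nu$-Lipschitz Hessians on many machines, the optimal master-only cost is $\Theta((\nu R/\mu)^{1/2})$ up to an additive logarithm, and averaging lowers the exponent to $11/24$.
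\end{abstract}

\section{Introduction}

We consider the distributed optimization problem
\begin{equation}\label{eq:problem}
\min_{w\in\R^p}F(w)=\frac1m\sum_{j=1}^mF_j(w),
\end{equation}
where $F_j$ is the empirical risk stored on machine $j$. Each $F_j$ is $\mu$-strongly convex and $L$-smooth, and $\kappa=L/\mu$. The minimizer $w^*$ satisfies $\|w^*\|\le R$. The goal is to find a point within distance $\epsilon$ of $w^*$ in few rounds of communication.

\subsection{Review of master-only DANE}

In the DANE algorithm~\cite{dane}, every machine solves a subproblem built from its own risk and the global gradient, and the solutions are averaged. Yuan and Li~\cite{yl} removed the averaging. In their methods DANE-LS and DANE-HB, machine~1 alone computes
\[
\arg\min_w\ F_1(w)+\langle\nabla F(w')-\nabla F_1(w'),w\rangle+\frac\gamma2\|w-w'\|^2
\]
at the current iterate $w'$. They assume Lipschitz Hessians and the \emph{uniform similarity} condition
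\begin{equation}\label{eq:uniform}
\sup_w\|\nabla^2F_1(w)-\nabla^2F(w)\|\le\gamma .
\end{equation}
Under these assumptions DANE-LS needs $t_0+\tilde\cO((\gamma/\mu)\log(1/\epsilon))$ rounds for an unspecified burn-in time $t_0$, and DANE-HB needs $\tilde\cO(\sqrt{\gamma/\mu}\log(1/\epsilon))$ rounds once it is near $w^*$. The accelerated rate has since been attained globally~\cite{tian,kovalev}, and it matches the lower bound of~\cite{as}. Under uniform similarity, therefore, the rate is settled and one master is as good as $m$.

\textbf{Open issues and motivation.} What is left to improve is condition~\eqref{eq:uniform}. The local contraction factors in~\cite{yl} come from the Hessians at $w^*$ alone. This suggests the \emph{local similarity} condition
\begin{equation}\label{eq:local}
\|\nabla^2F_j(w^*)-\nabla^2F(w^*)\|\le\gamma,\qquad j=1,\dots,m .
\end{equation}
It only asks the machines to have similar information matrices at the solution. It is also easier to verify. With $n$ random samples per machine, matrix concentration at one point gives $\gamma$ of order $L\sqrt{\log(mp)/n}$, whereas the bound quoted for~\eqref{eq:uniform} in~\cite[Section 2.3]{yl} grows like $\sqrt{p/n}$.
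\begin{itemize}
\item \textbf{Question 1.} \emph{How short can the burn-in of a master-only method be under local similarity?} The master knows the whole map $w\mapsto\nabla^2F_1(w)$, and one of its values is an excellent preconditioner. It might exploit this from far away.
\item \textbf{Question 2.} \emph{Is one master still as good as $m$?}
\end{itemize}

\subsection{Overview of our contribution}

We study methods in which $r$ fixed machines, the \emph{solvers}, may do any local computation, while the others report values and gradients. The architecture of Yuan and Li has $r=1$, and the original DANE has $r=m$. We treat functions with $\nu$-Lipschitz Hessian (LH), as in~\cite{yl}, and $M$-quasi-self-concordant (QSC) functions, which include logistic regression. Throughout,
\[
\mb=m/r,\qquad k=\nu R/\mu .
\]

\begin{table}[h]
\centering
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{|c|c|c|c|}
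\hline
Class & Lower bound, $r\le m/2$ & Upper bound, any $r$ & Upper bound, $r=m$\\
\hline
QSC & $\tilde\Omega(\sqrt{\mb}+MR)$ & $\tilde\cO(\sqrt{\mb}\,(MR)^2)$ & $\tilde\cO((MR)^2)$\\
LH & $\Omega(\min\{\mb,k\}^{1/2}+k^{1/3})$ & $\tilde\cO(\min\{\mb,k\}^{1/24}k^{11/24})$ & $\tilde\cO(k^{11/24})$\\
\hline
\end{tabular}
\caption{Rounds needed to reach distance $R/6$ under~\eqref{eq:local} with $\gamma=\mu$. Here $k$, $\kappa$, $p$ and $MR/\log(2\mb)$ are sufficiently large, and tildes hide logarithms of $\mb$, $MR$ and $\kappa$. Under~\eqref{eq:uniform} with $\gamma=\mu$, $\tilde\cO(1)$ rounds would suffice.}
\label{tab:main}
\end{table}

\textbf{Highlight of results.} The bounds are collected in Table~\ref{tab:main}.
\begin{itemize}
\item For Question 1, we construct a single master function that carries the correct Hessian for every member of a hard family of objectives, each at a different location. Knowing this function reveals nothing about the instance. The resulting bound is tight up to polylogarithmic factors in the QSC class with moderate $MR$. It is tight up to constants and an additive $\log\kappa$ in the LH class with $\mb\ge k$.
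\item The answer to Question 2 is no. With $\kappa=m$ and $MR$ a large multiple of $\log m$, one solver needs $\Omega(\sqrt{m/\log m})$ rounds, while $m$ solvers need $\cO(\log^3m)$. The upper bound comes from an inequality that transports curvature information from $w^*$ to distant points. The loss in this transport is a Bregman divergence, and these divergences average to the global optimality gap.
\end{itemize}

\subsection{Other related work}

The closest lower bound is that of Arjevani and Shamir~\cite{as}. It concerns span-type methods on quadratics, where~\eqref{eq:local} already gives uniform similarity, so it has no burn-in term. Fan, Guo and Wang~\cite{fgw} analyze DANE-type iterations with and without averaging under similarity on a ball around the minimizer, starting inside that ball. Our results concern the cost of reaching such a ball. Wang~\cite{wang} compares designated and sampled masters under Hessian similarity when participation is capped.

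For randomly split data, Hendrikx et al.~\cite{spag} prove dimension-free uniform bounds for linear models on bounded domains, and variance reduction avoids Hessian similarity altogether~\cite{lee,jin}. These results use more than~\eqref{eq:local}, and our lower bounds do not apply to random splits. With exact global Hessians, the exponents of $k$ and $MR$ are $2/7$ and $2/3$ respectively~\cite{ass,ball}.

Several of our tools are known. The hard quadratic is Nesterov's chain~\cite{nesterov}. Its hardness for randomized methods follows the reduction to block Krylov methods in~\cite{chewi,dem,shamir}; we reprove the version we need. Averaging inverse local Hessians goes back to DANE and GIANT~\cite{dane,giant}. A decreasing regularization path was used for QSC losses in~\cite{mfbr}. To our knowledge, the construction of the master function and the global use of~\eqref{eq:local} are new.

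\subsection{Organization and notation}

Section~\ref{sec:lower} states the lower bounds, Section~\ref{sec:upper} presents the algorithm, and Section~\ref{sec:concl} concludes. The appendices contain all proofs.

Norms are Euclidean or operator norms, and $\|u\|_A^2=\langle u,Au\rangle$. The Bregman divergence of $g$ is $D_g(x,y)=g(x)-g(y)-\langle\nabla g(y),x-y\rangle$. In matrix expressions a scalar stands for that multiple of the identity. The symbols $\cO,\Omega,\Theta$ hide only absolute constants.

\section{Lower Bounds under Local Similarity}\label{sec:lower}

\subsection{Instances and methods}

\begin{definition}[Instances]
A convex function $g$ is \emph{$\nu$-LH} if $\|\nabla^2g(u)-\nabla^2g(v)\|\le\nu\|u-v\|$ for all $u,v$. It is \emph{$M$-QSC} if it is $C^3$ and $|\nabla^3g(w)[h,v,v]|\le M\|h\|\,\|v\|^2_{\nabla^2g(w)}$ for all $w,h,v$. An \emph{LH instance} (respectively \emph{QSC instance}) is a problem~\eqref{eq:problem} that satisfies $\|w^*\|\le R$ and~\eqref{eq:local}, in which every $F_j$ is $\mu$-strongly convex, $L$-smooth and $\nu$-LH (respectively $M$-QSC).
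\end{definition}

The QSC property is preserved by nonnegative combinations, and integrating it along a segment gives
\begin{equation}\label{eq:qsc}
\nabla^2g(u)\preceq e^{M\|u-v\|}\nabla^2g(v).
\end{equation}
Regularized logistic regression with features of norm at most one is $1$-QSC~\cite{bach}.

\begin{definition}[Methods]
An \emph{$r$-solver method} knows the parameters of the class and the entire functions $F_1,\dots,F_r$. In each round it chooses a point $w$ and receives $F_j(w)$ and $\nabla F_j(w)$ for all $j$. It may use randomness and unlimited computation.
\end{definition}

DANE-LS and DANE-HB are $1$-solver methods for any tuning, with each global line-search evaluation counted as a round. This includes the start at $\arg\min F_1$. No span condition is imposed.

\subsection{The price of having few solvers}

\begin{theorem}[Main lower bound]\label{thm:lower}
There are absolute constants $C,c>0$ with the following property. Let $\gamma\ge0$, $Q\ge C$ and $p\ge CQ^3\log Q$. Assume
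\begin{itemize}
\item[(a)] in the LH class, that $CQ\le\min\{\mb,\kappa,k\}$;
\item[(b)] in the QSC class, that $CQ\log Q\le\min\{\mb,\kappa\}$ and $C\log Q\le MR$.
\end{itemize}
Then for every $r$-solver method with at most $\sqrt Q/8-1$ rounds there is an instance on which its output $\hat w$ satisfies $\|\hat w-w^*\|\ge R/5$ with probability at least $0.9$. In this instance $\nabla^2F_j(w)=\nabla^2F(w)$ for all $j$ whenever $\|w-w^*\|\le cR$.
\end{theorem}

Here is the idea. The master function is a stiff isotropic quadratic with many disjoint wells. Each well has a different constant Hessian, taken from a fine net of all rotations of a hard quadratic. The global objective is a randomly rotated hard quadratic, modified near its minimizer so that the minimizer moves into the matching well. The method cannot see this modification before it has nearly solved the quadratic.

\subsection{Burn-in with a constant fraction of solvers}

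Theorem~\ref{thm:lower} needs $\mb$ to be large. The next result shows that a polynomial dependence on $k$ or $MR$ is unavoidable even with two machines.

\begin{theorem}[Lower bound for $r\le m/2$]\label{thm:lower2}
There is an absolute constant $C$ with the following property. Let $r\le m/2$, $\gamma\ge\mu$, $Q\ge C$ and $p\ge Q^{3/2}$. Assume
\begin{itemize}
\item[(a)] in the LH class, that $CQ\le\kappa$ and $CQ^{3/2}\le k$;
\item[(b)] in the QSC class, that $CQ\log Q\le\kappa$ and $C\sqrt Q\log Q\le MR$.
\end{itemize}
Then for every $r$-solver method with at most $\sqrt Q/8-1$ rounds there is an instance on which $\|\hat w-w^*\|\ge R/5$ with probability at least $0.9$.
\end{theorem}

\section{Globalization by Averaging}\label{sec:upper}

\subsection{Transporting curvature by convexity}

Over a distance $R$, the LH property allows a Hessian to change by $\nu R$, and the QSC property allows it to change by a factor $e^{MR}$. Convexity gives much better bounds when the function is almost affine along the segment between the two points.

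\begin{lemma}[Transport of Hessians]\label{lem:transport}
Let $g$ be convex on $\R^p$, let $u,v\in\R^p$ and $\theta\in(0,1]$, and put $E=\min\{D_g(v,u),\,D_g(u,v)/\theta\}$.
\begin{itemize}
\item[(a)] If $g$ is $\nu$-LH, then
$\nabla^2g(u)\preceq\theta^{-1}\big(\nabla^2g(v)+(6\nu^2E)^{1/3}\big)+\nu\theta\|u-v\|$.
\item[(b)] If $g$ is $M$-QSC and $\theta M\|u-v\|\le1$, then
$\nabla^2g(u)\preceq e^3\theta^{-1}\big(\nabla^2g(v)+M^2E\big)$.
\end{itemize}
\end{lemma}

We use the lemma twice. It bounds $\nabla^2F(y)$ in terms of $\nabla^2F(w^*)$, and it bounds $\nabla^2F_j(w^*)$ in terms of $\nabla^2F_j(w)$. Local similarity joins the two bounds. The second one involves the unknown quantity $D_{F_j}(w,w^*)\ge0$. Since $\nabla F(w^*)=0$, these quantities satisfy
\begin{equation}\label{eq:budget}
\frac1r\sum_{j\le r}D_{F_j}(w,w^*)\le\frac1r\sum_{j\le m}D_{F_j}(w,w^*)=\mb\,\big(F(w)-F(w^*)\big).
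\end{equation}
This is how $\mb$ enters the upper bound.

\subsection{The algorithm}

Algorithm~\ref{alg} runs in stages. A stage has a center $o$, a radius $\varrho$, a level $\Delta$ and a starting point $w$. It applies preconditioned accelerated gradient descent to
\[
\Phi(y)=F(y)-F(w^*)+\frac{\Delta}{2\varrho^2}\|y-o\|^2 .
\]
Only $\nabla\Phi$ is used, so $F(w^*)$ need not be known. With $b=M\varrho$ and $\vartheta=(\mb\Delta/(\nu\varrho^3))^{1/12}$, the parameters of a stage are
\begin{equation}\label{eq:params}
(a,\lambda)=
\begin{cases}
(1,\ \gamma+\Delta/\varrho^2)&\text{QSC, } b\le1,\\
(b^2,\ \gamma/b+\mb M^2\Delta)&\text{QSC, } b>1,\\
(1,\ \gamma+\nu\varrho+\Delta/\varrho^2)&\text{LH, } \vartheta\ge1,\\
(\vartheta^{-3},\ \gamma\vartheta^2+\nu\varrho\vartheta^4)&\text{LH, } \vartheta<1.
\end{cases}
\end{equation}
The constant $C_0$ is the one in Lemma~\ref{lem:metric} below.

\begin{algorithm}[h]
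\caption{Staged approximate Newton method with $r$ solvers}\label{alg}
Set $w=o=0$, $\varrho=R$ and $\Delta=LR^2/4$\;
\While{$\varrho>\epsilon$}{
Take $(a,\lambda)$ from~\eqref{eq:params} and set $T=\lceil5C_0\sqrt{a\lambda\varrho^2/\Delta}\,\rceil$\;
Define $P^{-1}=\frac1{3C_0ar}\sum_{j\le r}(\nabla^2F_j(w)+\lambda)^{-1}$\;
Set $x_0=y_1=w$ and $\alpha_1=1$\;
\For{$t=1,\dots,T$}{
$x_t=y_t-P^{-1}\nabla\Phi(y_t)$\;
$\alpha_{t+1}=\frac12\big(1+\sqrt{1+4\alpha_t^2}\big)$ and $y_{t+1}=x_t+\frac{\alpha_t-1}{\alpha_{t+1}}(x_t-x_{t-1})$\;
}
$w\leftarrow x_T$\;
\lIf{$\Delta\le\mu\varrho^2/8$}{$o\leftarrow w$ and $\varrho\leftarrow\varrho/2$}
$\Delta\leftarrow\Delta/2$\;
}
Return $o$\;
\end{algorithm}

The matrix $P$ is never formed. An inner iteration uses one round to collect $\nabla F(y_t)$ and one round to average the solvers' Newton steps. Each message is a vector in $\R^p$, and the solvers do not pool their data.

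Call a stage \emph{valid} if $\|o-w^*\|\le\varrho$ and $\Phi(w)\le2\Delta$ at its start. Let $\cS=\{y:\Phi(y)<4\Delta\}$.

\begin{lemma}[Quality of the local Hessians]\label{lem:metric}
There is an absolute constant $C_0\ge16$ such that in every valid stage, with $\pi_j=1+D_{F_j}(w,w^*)/(\mb\Delta)$,
\begin{align}
\nabla^2\Phi(y)&\preceq C_0\,a\,\pi_j\,\big(\nabla^2F_j(w)+\lambda\big)\qquad(y\in\cS,\ j\le r),\label{eq:C1}\\
\frac1r\sum_{j\le r}\|w-w^*\|^2_{\nabla^2F_j(w)}&\le C_0\lambda\varrho^2.\label{eq:C2}
\end{align}
\end{lemma}

\subsection{Convergence results}

\begin{theorem}[Global convergence under local similarity]\label{thm:upper}
Let $1\le r\le m$ and $\epsilon\le R/2$. Algorithm~\ref{alg} returns a point within distance $\epsilon$ of $w^*$ after
\[
\cO\Big(t_0+\sqrt{1+\gamma/\mu}\,\log(R/\epsilon)\Big)
\]
rounds, where
\begin{itemize}
\item[(a)] in the LH class, $t_0=\min\{\mb,k\}^{1/24}k^{11/24}+(k/\mb)^{1/24}\sqrt{\gamma/\mu}+\log(2\kappa)$;
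\item[(b)] in the QSC class, $t_0=\sqrt{\mb}\,(1+MR)^2\log(2\kappa)+\sqrt{MR\gamma/\mu}$.
\end{itemize}
\end{theorem}

\begin{remark}
The coefficient of $\log(1/\epsilon)$ is the accelerated local rate of DANE-HB. For logistic regression with features of norm at most one, part (b) is polynomial in $R$. The global bound for linear models in~\cite[Section 3.4]{yl}, which assumes similar Gram matrices instead of~\eqref{eq:local}, contains a curvature ratio that is exponential in the radius of the domain.
\end{remark}

\subsection{Comparison of the architectures}

\begin{corollary}[Optimal burn-in]\label{cor}
Let $0\le\gamma\le\mu$, let $p$ be sufficiently large, and let $C$ be a sufficiently large absolute constant. Let $T_r$ be the least number of rounds in which an $r$-solver method reaches distance $R/6$ with probability at least $1/2$ on every instance.
\begin{itemize}
\item[(a)] In the LH class, if $C\le k\le\min\{\mb,\kappa\}$ and $\log\kappa\le\sqrt k$, then $T_r=\Theta(\sqrt k)$. With all machines as solvers, Algorithm~\ref{alg} takes $\cO(k^{11/24}+\log\kappa)$ rounds.
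\item[(b)] In the QSC class, if $C\le\mb\le\kappa$ and $MR\ge C\log\mb$, then
\[
\Omega\big(\sqrt{\mb/\log\mb}\big)\le T_r\le\cO\big(\sqrt{\mb}\,(MR)^2\log\kappa\big).
\]
With all machines as solvers, Algorithm~\ref{alg} takes $\cO((MR)^2\log\kappa)$ rounds.
\end{itemize}
\end{corollary}

The upper bounds are Theorem~\ref{thm:upper}. The lower bounds are Theorem~\ref{thm:lower} with $Q$ a small multiple of $k$ in (a) and of $\mb/\log\mb$ in (b).

\section{Conclusions}\label{sec:concl}

Our results lead to three conclusions about the analysis of Yuan and Li.
\begin{itemize}
\item[(1)] \textbf{Similarity at the minimizer suffices for the accelerated rate.} The price is an explicit burn-in that does not depend on $\epsilon$.
\item[(2)] \textbf{No master-only method removes this burn-in.} It can be of order $\sqrt{\nu R/\mu}$ or nearly $\sqrt m$, even when the Hessians agree exactly on a large ball.
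\item[(3)] \textbf{Averaging shortens it.} In the QSC class the dependence on the architecture is $\sqrt{m/r}$, up to logarithms and powers of $MR$.
\end{itemize}
Some gaps remain. For $r=m/2$, we only locate the exponent of $k$ in $[1/3,11/24]$ and the exponent of $MR$ in $[1,2]$. Also, the hard instances are general convex functions, and we do not know whether Theorem~\ref{thm:lower} holds for linear prediction models.

\appendix

\section{Some Auxiliary Lemmas}

Both lemmas are proved in Appendix~\ref{app:aux}.

\begin{lemma}[A hidden quadratic]\label{lem:quad}
Let $Q\ge4$, let $T\ge0$ be an integer, and let $p\ge d=84(T+1)^3$. There are a symmetric $d\times d$ matrix $H$ with $4\mu\preceq H\preceq4Q\mu$ and a vector $x^\circ\in\R^d$ of norm $2R/3$ with the following property. For an orthogonal $d\times d$ matrix $O$, define on $\R^p$
\[
w_O=(Ox^\circ,0),\qquad A_O=\operatorname{diag}(OHO^\top,4\mu I),\qquad h_O(w)=\tfrac12\|w-w_O\|_{A_O}^2 .
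\]
Let $O$ be Haar distributed, and let a randomized algorithm make $T$ value and gradient queries to $h_O$. Then, with probability at least $0.9$, its queries and its output all lie at distance at least $\frac R3q^{T+1}$ from $w_O$, where $q=\frac{\sqrt Q-1}{\sqrt Q+1}$.
\end{lemma}

Fix a smooth nonincreasing function $\chi_0$ that equals $1$ on $[0,1]$ and $0$ on $[2,\infty)$. Put $\chi(z)=\chi_0(\|z\|)$. The first three derivatives of $\chi$ vanish outside the shell $1\le\|z\|\le2$, and their norms are bounded independently of the dimension.

\begin{lemma}[A convex well]\label{lem:well}
Let $0<\varpi\le1/e$. There are smooth radial functions $\Psi_{\rm LH}$ and $\Psi_{\rm QSC}$ on $\R^p$ that both satisfy
\[
\nabla^2\Psi\succeq\varpi,\qquad\nabla^2\Psi(z)=\varpi I\ \text{ for }\|z\|\le1,\qquad\Psi(z)=\tfrac12\|z\|^2\ \text{ for }\|z\|\ge2 .
\]
The function $\Psi_{\rm LH}$ is $\cO(1)$-smooth and $\cO(1)$-LH. The function $\Psi_{\rm QSC}$ is $\cO(\log(1/\varpi))$-smooth and $\cO(\log(1/\varpi))$-QSC.
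\end{lemma}

\section{Proofs for Section~\ref{sec:lower}}

The two proofs share the following setup. Apply Lemma~\ref{lem:quad} with $T=\lfloor\sqrt Q/8\rfloor-1$. Then $d\le Q^{3/2}$ and $q^{T+1}\ge1-2(T+1)/\sqrt Q\ge3/4$, so the distance in that lemma is at least $R/4$.

Let $C_1\ge4$ be an absolute constant, fixed below. Put $K=C_1Q\mu$ and $\varpi=\mu/K$. In the LH class let $\Psi=\Psi_{\rm LH}$ and $\iota=1$. In the QSC class let $\Psi=\Psi_{\rm QSC}$ and $\iota=\log Q$. The constant $C$ of each theorem is chosen last.

For each $O$ we will construct $F$ and $F_1$, and complete the instance by
\begin{equation}\label{eq:workers}
F_j=F_1\quad(j\le r),\qquad F_j=F+\tau(F-F_1)\quad(j>r),\qquad\tau=\frac r{m-r}\le\frac2{\mb} .
\end{equation}
These functions average to $F$. Both constructions have the following property:
\begin{equation}\label{eq:hide}
F_1\text{ does not depend on }O,\quad\text{and}\quad F(w)=h_O(w)\text{ whenever }\|w-w_O\|\ge R/5 .
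\end{equation}
Run a given method with $F$ replaced by $h_O$ in~\eqref{eq:workers}. This is an algorithm that makes at most $T$ queries to $h_O$. On the event of Lemma~\ref{lem:quad}, its replies equal the true ones by~\eqref{eq:hide}, so the two runs coincide. Averaging over $O$, we obtain a fixed $O$ for which
\begin{equation}\label{eq:far}
\|\hat w-w_O\|\ge R/4\quad\text{with probability at least }0.9 .
\end{equation}

\subsection{Proof of Theorem~\ref{thm:lower}}

\emph{Step 1: the locations of the wells.} Let $\zeta\le1/40$ be a small absolute constant. By a volume argument, the orthogonal group has a $(\zeta/Q)$-net $O_1,\dots,O_N$ in operator norm with $N\le(1+2Q/\zeta)^{d^2}$. The assumption on $p$ gives $2^{p-d}\ge N$. By another volume argument, the unit ball of $\R^{p-d}$ therefore contains points $u_1,\dots,u_N$ at pairwise distance at least $1/2$. Put
\[
v_i=(O_ix^\circ,\ \zeta Ru_i),\qquad A_i=A_{O_i},\qquad s=\zeta R/16 .
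\]
Then $\|v_i\|\le R$, and the open balls of radius $4s$ around the points $v_i$ are disjoint.

\emph{Step 2: the global objective.} Given $O$, let $i$ be the first index with $\|O-O_i\|\le\zeta/Q$. The block structure of $A_i$ gives
\[
\|w_O-v_i\|\le2\zeta R,\qquad\|A_i(w_O-v_i)\|\le8\zeta\mu R,\qquad\|A_i-A_O\|\le8\zeta\mu .
\]
Let $G(w)=\frac12\|w-v_i\|^2_{A_i}-h_O(w)$. On the ball $\|w-w_O\|\le R/5$, the $l$-th derivative of this quadratic polynomial is $\cO(\zeta\mu R^{2-l})$ for $l=0,1,2$, with constants independent of $\zeta$. Define
\[
F(w)=h_O(w)+\chi\big(10(w-w_O)/R\big)\,G(w).
\]
By the product rule, the second term has Hessian $\cO(\zeta\mu)$ and third derivative $\cO(\zeta\mu/R)$. Fix $\zeta$ so small that
\begin{equation}\label{eq:Fbounds}
3\mu\preceq\nabla^2F\preceq5Q\mu,\qquad\|\nabla^3F\|\le\mu/R .
\end{equation}
On the ball $\|w-w_O\|\le R/10$ we have $F(w)=\frac12\|w-v_i\|^2_{A_i}$. This ball contains the ball of radius $s$ around $v_i$. Hence $w^*=v_i$, and $\nabla^2F=A_i$ within distance $s$ of $w^*$.

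\emph{Step 3: the solvers.} Define
\[
F_1(w)=\frac K2\|w\|^2+\sum_{l=1}^N\phi_l(w-v_l),\qquad
\phi_l(z)=Ks^2\Psi\Big(\frac zs\Big)-\frac K2\|z\|^2+\frac12\chi\Big(\frac z{2s}\Big)\|z\|^2_{A_l-\mu} .
\]
This function does not depend on $O$, so~\eqref{eq:hide} holds. Each $\phi_l$ vanishes for $\|z\|\ge4s$, so the wells do not interact. Write $z=w-v_l$. There are three regions.
\begin{itemize}
\item If $\|z\|\le2s$, then $\nabla^2F_1(w)=K\nabla^2\Psi(z/s)+A_l-\mu\succeq A_l$, with equality for $\|z\|\le s$. Here $F_1$ is $Ks^2\Psi(z/s)$ plus a convex quadratic polynomial.
\item If $2s\le\|z\|\le4s$, then $\|\nabla^2F_1(w)-K\|=\cO(Q\mu)$ and $\|\nabla^3F_1(w)\|=\cO(Q\mu/s)$, with constants independent of $C_1$. Fix $C_1$ so that $\nabla^2F_1\succeq K/2$ in this region.
\item Outside the wells, $\nabla^2F_1=KI$.
\end{itemize}
Thus $F_1$ is $\mu$-strongly convex, and Lemma~\ref{lem:well} gives
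\begin{equation}\label{eq:F1bounds}
\|\nabla^2F_1\|=\cO(\iota Q\mu),\qquad\|\nabla^3F_1\|=\cO(\iota^2Q\mu/R).
\end{equation}
In the QSC case, the same three regions show that $F_1$ is $\cO(\iota/R)$-QSC. For large $C$, the hypotheses therefore make $F_1$ an $L$-smooth function that is $\nu$-LH in case (a) and $M$-QSC in case (b).

\emph{Step 4: the other machines.} We have $\tau\le2/(C\iota Q)$. For large $C$ and $j>r$, the bounds~\eqref{eq:Fbounds} and~\eqref{eq:F1bounds} give
\[
2\mu\preceq\nabla^2F_j\preceq10Q\mu,\qquad\|\nabla^3F_j\|=\cO(\iota\mu/R).
\]
So $F_j$ is $\cO(\iota\mu/R)$-LH and $\cO(\iota/R)$-QSC, and it belongs to the required class.

Within distance $s$ of $w^*=v_i$ we have $\nabla^2F_1=A_i=\nabla^2F$. By~\eqref{eq:workers}, all local Hessians agree there, so~\eqref{eq:local} holds for every $\gamma\ge0$, and we may take $c=\zeta/16$. Finally, on the event in~\eqref{eq:far}, $\|\hat w-w^*\|\ge R/4-2\zeta R\ge R/5$.\qed

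\subsection{Proof of Theorem~\ref{thm:lower2}}

This time we place one well in the global objective. Let $S=(A_O-2\mu)^{1/2}$, $s=\sqrt\mu R/10$ and $z=w-w_O$. Define
\[
F(w)=\mu\|z\|^2+s^2\Psi(Sz/s),\qquad F_1(w)=\mu\|w\|^2 .
\]
Since $S^2\succeq2\mu$, the inequality $\|z\|\ge R/5$ implies $\|Sz\|\ge2s$, and then $F(w)=h_O(w)$. So~\eqref{eq:hide} holds. Also $w^*=w_O$, because $\nabla\Psi(0)=0$.

Up to an affine function, $F-F_1$ is the convex function $s^2\Psi(Sz/s)$. Since $\|S\|\le2\sqrt{Q\mu}$, it is $\cO(\iota Q\mu)$-smooth. In case (a) its LH constant is $\cO(\|S\|^3/s)=\cO(Q^{3/2}\mu/R)$. In case (b) its QSC constant is $\cO(\iota\|S\|/s)=\cO(\iota\sqrt Q/R)$. Each $F_j$ equals $F_1+t(F-F_1)$ for some $t\in[0,2]$, so it belongs to the required class when $C$ is large. Finally,
\[
\|\nabla^2F_j(w^*)-\nabla^2F(w^*)\|\le\varpi\|S\|^2\le4\mu/C_1\le\gamma .
\]
The theorem follows from~\eqref{eq:far}.\qed

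\section{Proofs for Section~\ref{sec:upper}}

\subsection{Proof of Lemma~\ref{lem:transport}}

Let $x=(1-\theta)u+\theta v$ and $J=(1-\theta)g(u)+\theta g(v)-g(x)$. Bounding $g(x)$ from below by the tangent at $u$ gives $J\le\theta D_g(v,u)$. The tangent at $v$ gives $J\le D_g(u,v)$. Hence $J\le\theta E$. Consider the second difference
\[
\Sigma(y,h)=g(y+h)+g(y-h)-2g(y)=\int_{-1}^1(1-|t|)\,\|h\|^2_{\nabla^2g(y+th)}\,dt .
\]
By convexity, $g(x\pm\theta h)\le(1-\theta)g(u)+\theta g(v\pm h)$. Adding these two inequalities yields
\begin{equation}\label{eq:second}
\Sigma(x,\theta h)\le\theta\,\Sigma(v,h)+2J\le\theta\big(\Sigma(v,h)+2E\big).
\end{equation}

\emph{Part (a).} We have $|\Sigma(y,h)-\|h\|^2_{\nabla^2g(y)}|\le\nu\|h\|^3/3$. Applying~\eqref{eq:second} to all $h$ of norm $s>0$ gives
\[
\nabla^2g(x)\preceq\theta^{-1}\Big(\nabla^2g(v)+\frac{2\nu s}3+\frac{2E}{s^2}\Big).
\]
The infimum over $s$ of the sum of the two scalar terms is $(6\nu^2E)^{1/3}$. It remains to use $\nabla^2g(u)\preceq\nabla^2g(x)+\nu\theta\|u-v\|$.

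\emph{Part (b).} Take $\|h\|=1/M$. For $|t|\le1$, the point $x+t\theta h$ is within $2/M$ of $u$, and $v+th$ is within $1/M$ of $v$. By~\eqref{eq:qsc} and~\eqref{eq:second},
\[
e^{-2}\theta^2\|h\|^2_{\nabla^2g(u)}\le\theta\big(e\|h\|^2_{\nabla^2g(v)}+2EM^2\|h\|^2\big).
\]
The claim follows because $2\le e$.\qed

\subsection{Proof of Lemma~\ref{lem:metric}}

Write $u=w-w^*$, $H^*=\nabla^2F(w^*)$, $H_j=\nabla^2F_j(w)$ and $D_j=D_{F_j}(w,w^*)$. Every $y\in\cS$, including $w$, satisfies
\[
D_F(y,w^*)=F(y)-F(w^*)\le4\Delta,\qquad\|y-w^*\|\le(\sqrt8+1)\varrho\le4\varrho .
\]
By~\eqref{eq:budget}, the average of $D_j$ over $j\le r$ is at most $2\mb\Delta$. By definition, $D_j+\Delta\le\pi_j\mb\Delta$. Taylor's formula gives
\begin{equation}\label{eq:taylor}
D_j=\int_0^1t\,\|u\|^2_{\nabla^2F_j(w-tu)}\,dt .
\end{equation}
In all four cases of~\eqref{eq:params} we have $a\ge1$ and $\lambda\ge\Delta/\varrho^2$. It is therefore enough to prove~\eqref{eq:C1} with $\nabla^2F$ in place of $\nabla^2\Phi$. Below, $\lesssim$ denotes $\le$ or $\preceq$ up to an absolute constant factor.

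\emph{QSC with $b\le1$.} By~\eqref{eq:qsc} and~\eqref{eq:local}, $\nabla^2F(y)\preceq e^4H^*\preceq e^8(H_j+\gamma)$. This gives~\eqref{eq:C1}. Similarly $H_j\preceq e^4(H^*+\gamma)$ and $\|u\|^2_{H^*}\le2e^4D_F(w,w^*)$. Hence $\|u\|_{H_j}^2\lesssim\Delta+\gamma\varrho^2$, which gives~\eqref{eq:C2}.

\emph{QSC with $b>1$.} Let $\theta=1/(4b)$. Apply Lemma~\ref{lem:transport}(b) to $F$ at the pair $(y,w^*)$ and to $F_j$ at the pair $(w^*,w)$. Together with~\eqref{eq:local}, this gives
\[
\nabla^2F(y)\lesssim b\,(H^*+bM^2\Delta),\qquad H^*\lesssim\gamma+b\,(H_j+M^2D_j).
\]
Therefore
\[
\nabla^2F(y)\lesssim b^2\big(H_j+\gamma/b+M^2(D_j+\Delta)\big)\preceq b^2\pi_j(H_j+\lambda).
\]
Restricting~\eqref{eq:taylor} to $t\le\theta$ and using~\eqref{eq:qsc} gives $\|u\|^2_{H_j}\le2eD_j/\theta^2$. The average of this over $j\le r$ is $\lesssim b^2\mb\Delta\le\lambda\varrho^2$.

\emph{LH with $\vartheta\ge1$.} The LH property and~\eqref{eq:local} give $\nabla^2F(y)\preceq H_j+\gamma+8\nu\varrho$, which proves~\eqref{eq:C1}. They also give $H_j\preceq H^*+\gamma+4\nu\varrho$ and $\|u\|^2_{H^*}\le2D_F(w,w^*)+\nu\|u\|^3/3$, which prove~\eqref{eq:C2}.

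\emph{LH with $\vartheta<1$.} Note that $(\nu^2\mb\Delta)^{1/3}=\nu\varrho\vartheta^4\le\lambda$. Apply Lemma~\ref{lem:transport}(a) to $F_j$ at $(w^*,w)$ with $\theta=\vartheta^2$, and use~\eqref{eq:local}:
\[
H^*\lesssim\gamma+\vartheta^{-2}\big(H_j+\pi_j^{1/3}\nu\varrho\vartheta^4\big)+\nu\varrho\vartheta^2\lesssim\vartheta^{-2}\pi_j(H_j+\lambda).
\]
Now apply it to $F$ at $(y,w^*)$ with $\theta=\vartheta$, where $E\le4\Delta/\vartheta$:
\[
\nabla^2F(y)\lesssim\vartheta^{-1}\big(H^*+\nu\varrho\vartheta^{11/3}\big)+\nu\varrho\vartheta\lesssim\vartheta^{-3}\pi_j(H_j+\lambda).
\]
Restricting~\eqref{eq:taylor} to $t\le\vartheta^4$ gives $\|u\|^2_{H_j}\le2D_j\vartheta^{-8}+\nu\vartheta^4\|u\|^3$. Since $\mb\Delta=\nu\varrho^3\vartheta^{12}$, the average of this over $j\le r$ is $\lesssim\nu\varrho^3\vartheta^4\le\lambda\varrho^2$.\qed

\subsection{Proof of Theorem~\ref{thm:upper}}

Steps 1 to 3 show that a valid stage ends with $\Phi(x_T)\le\Delta$.

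\emph{Step 1: the preconditioner.} Fix $y\in\cS$. Inverting~\eqref{eq:C1} gives
\[
(\nabla^2F_j(w)+\lambda)^{-1}\preceq C_0a\pi_j\,\nabla^2\Phi(y)^{-1}.
\]
By~\eqref{eq:budget}, the average of $\pi_j$ over $j\le r$ is at most $3$. Hence $P^{-1}\preceq\nabla^2\Phi(y)^{-1}$, that is, $\nabla^2\Phi\preceq P$ on $\cS$. Next, the harmonic mean of positive definite matrices is at most their arithmetic mean. With~\eqref{eq:C2} and $C_0\ge16$ this gives
\begin{equation}\label{eq:dist}
\|w-w^*\|_P^2\le3C_0a\,(C_0\lambda\varrho^2+16\lambda\varrho^2)\le6C_0^2a\lambda\varrho^2 .
\end{equation}

\emph{Step 2: the iterates stay in $\cS$.} Let $y\in\cS$, $g=\nabla\Phi(y)$ and $y^+=y-P^{-1}g$. For $t\in[0,1]$, the derivative of $\Phi(y-tP^{-1}g)$ is at most $-(1-t)\|g\|^2_{P^{-1}}$ as long as the segment has stayed in $\cS$. So the segment cannot leave $\cS$, and $\Phi(y^+)\le\Phi(y)-\frac12\|g\|^2_{P^{-1}}$. This has two consequences. First, since $\Phi\ge0$, we have $\|\nabla\Phi\|^2_{P^{-1}}\le2\Phi$ on $\cS$, so $\sqrt{2\Phi}$ is $1$-Lipschitz on $\cS$ in the norm $\|\cdot\|_P$. Second, by convexity,
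\begin{equation}\label{eq:three}
\Phi(y^+)+\tfrac12\|y^+-v\|_P^2\le\Phi(v)+\tfrac12\|y-v\|_P^2\qquad\text{for all }v\in\R^p .
\end{equation}
We claim that for all $t\ge1$,
\[
y_t\in\cS\quad\text{and}\quad\Phi(x_t)+\tfrac12\|x_t-x_{t-1}\|_P^2\le2\Delta .
\]
For $t=1$ this follows from $\Phi(w)\le2\Delta$ and~\eqref{eq:three} with $v=w$. Suppose it holds for $t$. The momentum coefficient lies in $[0,1)$, and $\sqrt{2\Phi(x_t)}+\|x_t-x_{t-1}\|_P\le\sqrt{8\Delta}$. By the Lipschitz property, $\sqrt{2\Phi}$ cannot reach $\sqrt{8\Delta}$ on the segment from $x_t$ to $y_{t+1}$. Thus $y_{t+1}\in\cS$, and~\eqref{eq:three} with $v=x_t$ completes the induction.

\emph{Step 3: acceleration.} We follow~\cite{fista}. Apply~\eqref{eq:three} at $y_t$ with $v=(1-1/\alpha_t)x_{t-1}+w^*/\alpha_t$, multiply by $\alpha_t^2$, and use convexity and $\alpha_t^2-\alpha_t=\alpha_{t-1}^2$. It follows that
\[
\alpha_t^2\big(\Phi(x_t)-\Phi(w^*)\big)+\tfrac12\|\alpha_tx_t-(\alpha_t-1)x_{t-1}-w^*\|_P^2
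\]
is nonincreasing in $t$ and at most $\frac12\|w-w^*\|_P^2$. This does not require $w^*$ to minimize $\Phi$. Since $\alpha_T\ge T/2$ and $\Phi(w^*)\le\Delta/2$, the bound~\eqref{eq:dist} and the choice of $T$ give
\[
\Phi(x_T)\le\frac\Delta2+\frac{12C_0^2a\lambda\varrho^2}{T^2}\le\Delta .
\]

\emph{Step 4: all stages are valid.} The first stage is valid because $F(0)-F(w^*)\le LR^2/2$. Suppose a stage is valid. If the center is kept, the new $\Phi$ is at most the old one. If the center is moved, strong convexity gives $\|x_T-w^*\|^2\le2\Delta/\mu\le\varrho^2/4$, and the new $\Phi$ takes the value $F(x_T)-F(w^*)\le\Delta$ at $x_T$. In both cases the next stage is valid. In particular, the output satisfies $\|o-w^*\|\le\varrho\le\epsilon$.

\emph{Step 5: counting rounds.} Let $\sigma=\Delta/(\mu\varrho^2)$. It starts at $\kappa/4$. It is halved if $\sigma>1/8$ and doubled otherwise, so it always exceeds $1/16$. There are $\cO(\log(2\kappa))$ stages with $\varrho=R$, along which $\sigma$ decreases geometrically. After them $\sigma=\Theta(1)$ and $\varrho$ is halved at every second stage, for $\cO(\log(R/\epsilon))$ more stages.

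In the QSC class,~\eqref{eq:params} shows that a stage takes
\[
\cO\Big(1+\sqrt{\mb}\,b^2+(1+\sqrt b)\sqrt{\gamma/(\mu\sigma)}\Big)
\]
rounds. Summing the geometric series in $\sigma$ and in $b$ gives part (b).

In the LH class put $\xi=\nu\varrho^3/\Delta=\nu\varrho/(\mu\sigma)\le16k$, so that $\vartheta^{12}=\mb/\xi$. By~\eqref{eq:params}, a stage takes
\[
\cO\Big(1+\min\{\mb,\xi\}^{1/24}\xi^{11/24}+\big(1+(\xi/\mb)^{1/24}\big)\sqrt{\gamma/(\mu\sigma)}\Big)
\]
rounds. The quantity $\xi$ grows geometrically while $\varrho=R$, and afterwards it is halved every two stages. Summing gives part (a).\qed

\section{Proofs of Auxiliary Lemmas}\label{app:aux}

\subsection{Proof of Lemma~\ref{lem:quad}}

Let $\ell=2(T+1)$ and $d_0=21\ell(T+1)$, and identify $\R^d$ with the $\ell\times d_0$ matrices. Let $B$ be the $\ell\times\ell$ matrix with $1$ on the diagonal and $-q$ on the subdiagonal. Its singular values lie in $[1-q,1+q]$. Hence the tridiagonal matrix $J=4\mu(1-q)^{-2}B^\top B$ has its spectrum in $[4\mu,4Q\mu]$. Define $H$ by $HX=JX$. Let $x^\circ$ have norm $2R/3$, with first column proportional to $(1,q,\dots,q^{\ell-1})^\top$ and all other columns zero. Then only the $(1,1)$ entry of $Hx^\circ$ is nonzero.

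Let $e_1$ be the first basis vector of $\R^{d_0}$. For a subspace $U\subseteq\R^{d_0}$, let $W(U,t)$ be the space of matrices whose first $t$ rows lie in $U+\operatorname{span}(e_1)$ and whose other rows lie in $U$. Because $J$ is tridiagonal,
\begin{equation}\label{eq:chain}
X\in W(U,t)\quad\Longrightarrow\quad H(X-x^\circ)\in W(U,t+1).
\end{equation}

Fix the algorithm's random seed and treat its output as query $T+1$. Let $x_t$ denote the first $d$ coordinates of query $t$. We expose $O$ gradually, using the following consequence of Haar invariance. If $O$ has been exposed on a subspace $W$ through images and preimages of adaptively chosen vectors, then its restriction to $W^\perp$ is conditionally a uniform isometry onto $(OW)^\perp$.

Start with $U_0=\{0\}$ and expose $O$ on $W(U_0,1)$. Before query $t$, the matrix $O$ is exposed on $W=W(U_{t-1},t)$, and the exposed information determines $x_t$. Choose a unit vector $n_t\perp OW$ with $x_t\in OW+\operatorname{span}(n_t)$, and expose $Z_t=O^\top n_t$. It is uniform on the unit sphere of $W^\perp$. Let $U_t$ be the span of $U_{t-1}$ and the rows of $Z_t$, and expose $O$ on $W(U_t,t+1)$. Then $O^\top x_t\in W(U_t,t)$. By~\eqref{eq:chain}, the exposed information determines the reply to query $t$.

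The row space of $Z_t$ is distributed as that of a standard Gaussian matrix in $W^\perp$. Such a matrix has independent rows, and we add them to $U$ one at a time. The first $t$ rows are orthogonal to both $U_{t-1}$ and $e_1$, so they do not change $\operatorname{dist}(e_1,U)$. Each later row is a standard Gaussian vector in $U_{t-1}^\perp$, so its projection on the current $U^\perp$ is isotropic. It therefore decreases $\operatorname{dist}(e_1,U)^2$ by at most $1/\dim U^\perp\le1/(20\ell(T+1))$ in expectation. There are $\ell(T+1)$ rows in total, so the expected total decrease is at most $1/20$. By Markov's inequality, $\operatorname{dist}(e_1,U_{T+1})^2\ge1/2$ with probability at least $0.9$.

For every $t\le T+1$, the last $T+1$ rows of $O^\top x_t$ lie in $U_{T+1}$. The last $T+1$ rows of $x^\circ$ are multiples of $e_1$, and they carry a fraction $q^{2(T+1)}/(1+q^{2(T+1)})\ge q^{2(T+1)}/2$ of $\|x^\circ\|^2$. On the above event, therefore,
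\[
\|x_t-Ox^\circ\|^2\ge\tfrac14q^{2(T+1)}\|x^\circ\|^2=\big(\tfrac R3q^{T+1}\big)^2\qquad\text{for all }t\le T+1 .
\]
This proves the lemma.\qed

\subsection{Proof of Lemma~\ref{lem:well}}

For a smooth profile $\omega$ that equals $\varpi$ on $[0,1]$ and $1$ on $[2,\infty)$, define
\[
\Psi(z)=\frac12\|z\|^2+\int_{\|z\|}^\infty t\,(1-\omega(t))\,dt .
\]
Then $\Psi(z)=\frac12\|z\|^2$ for $\|z\|\ge2$, and
\[
\nabla\Psi(z)=\omega(\|z\|)\,z,\qquad\nabla^2\Psi(z)=\omega(\|z\|)\,I+\omega'(\|z\|)\frac{zz^\top}{\|z\|}.
\]
Let $\Gamma(z)=-\chi_0'(\|z\|)\,zz^\top/\|z\|\succeq0$. It vanishes outside the shell $1\le\|z\|\le2$, so both $\Gamma$ and its derivative have norm $\cO(1)$.

For $\Psi_{\rm LH}$ take $\omega=1-(1-\varpi)\chi_0$. Then $\nabla^2\Psi=(1-(1-\varpi)\chi)I+(1-\varpi)\Gamma$, which has all the stated properties.

For $\Psi_{\rm QSC}$ let $\eta=\log(1/\varpi)\ge1$ and take $\omega=e^{-\eta\chi_0}$. Then
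\[
\nabla^2\Psi=e^{-\eta\chi}(I+\eta\Gamma)\succeq e^{-\eta\chi}I\succeq\varpi I,\qquad\|\nabla^2\Psi\|=\cO(\eta).
\]
The derivative of this Hessian in a direction $h$ is
\[
-\eta\langle\nabla\chi,h\rangle\nabla^2\Psi+\eta e^{-\eta\chi}\,\partial_h\Gamma .
\]
Since $e^{-\eta\chi}I\preceq\nabla^2\Psi$, both terms lie between $\pm\cO(\eta)\|h\|\nabla^2\Psi$. So $\Psi$ is $\cO(\eta)$-QSC.\qed

\end{document}
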